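\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oH}{\overline{H}}
\newcommand{\hg}{\widehat{\gamma}_{1}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\toP}{\overset{\PP}{\rightarrow}}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Bootstrapping a heavy-tailed mean under random censoring: how many replications are too many?}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\medskip

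\noindent Soltane, Meraghni and Necir [arXiv:1507.03178] estimate the mean of a censored heavy-tailed variable with the help of $k$ extreme observations. They suggest obtaining the asymptotic bias and variance from the mean and variance of bootstrap replicates. We determine when this works. The bootstrap mean never detects the bias. On the whole range of indices for which the estimator was designed, the variance of $B\to\infty$ replicates is consistent if $k^{-1}\log B$ has a limit below an explicit constant, and is exponentially too large if the limit is above it. In particular, the exact bootstrap variance is inconsistent there. For all indices with a finite mean, we find the exact growth exponent of every bootstrap moment. It has a phase transition, caused by a random subset sum problem.\medskip

\noindent\textbf{Keywords:} Bootstrap variance; Hill estimator; Kaplan-Meier estimator; Large deviations; Random censoring; Subset sums.\medskip

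\noindent\textbf{AMS 2020 Subject Classification:} 62G09; 62G32; 62N02; 60F10.

\section{\textbf{Introduction}}

\noindent Consider a non-negative random variable (rv) $X$ with distribution function $F$, and an independent censoring rv $Y$ with distribution function $G$. The data are $n$ independent copies of the pair $Z:=\min(X,Y)$, $\delta:=\mathbf{1}\{X\leq Y\}$. We write $\oF:=1-F$, so that $Z$ has tail $\oH=\oF\,\oG$. The tails $\oF$ and $\oG$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$, where $0<\gamma_1<1$, and we put
\[
p:=\frac{\gamma_2}{\gamma_1+\gamma_2},\qquad\gamma:=p\gamma_1,\qquad\alpha:=p-\gamma .
\]
Complete data are included as the case $\oG\equiv1$, $\gamma_2=\infty$, $p=1$. The target is $\mu:=\E[X]$. The conditions of Stute (1995) for the asymptotic normality of the Kaplan-Meier mean fail on
\[
\mathcal{R}:=\left\{\frac{\gamma_2}{1+2\gamma_2}<\gamma_1<1\right\}=\{0<\alpha<1/2\}.
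\]
For this range Soltane, Meraghni and Necir (2015), extending Peng (2001), proposed the following estimator. Let $Z_{1:n}\leq\dots\leq Z_{n:n}$ be the ordered observations, $\delta_{[j:n]}$ their indicators and $F_n$ the Kaplan-Meier estimator. For an intermediate sequence $k$, set $z:=Z_{n-k:n}$ and
\[
\widehat{\gamma}:=\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{z},\quad
\hp:=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]},\quad
\beta:=z\prod_{j=1}^{n-k}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{[j:n]}}.
\]
With $\hg:=\widehat{\gamma}/\hp$, the adapted Hill estimator of Einmahl et al.\ (2008), the estimator of $\mu$ is
\begin{equation}\label{est}
\hm:=\int_0^z\oF_n(x)dx+\frac{\hg}{1-\hg}\,\beta,\qquad\text{for }\hg<1.
\end{equation}
Their theorem states that, on $\mathcal{R}$ and under second-order conditions,
\begin{equation}\label{smn}
\sqrt{k}(\hm-\mu)/\beta\tod\mathcal{N}(m,\sigma^2).
\end{equation}
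They give no formula for $\sigma^2$, and their Remark 2.1 recommends estimating $m$ and $\sigma^2$ by the sample mean and variance of bootstrap replicates of $\hm$. We ask whether this is valid, and how the answer depends on the number $B$ of replications.

The difficulty is the pole of (\ref{est}) at $\hg=1$. A resample comes near it with probability about $e^{-kI}$, where $I$ is a large deviation rate. If the bootstrap law had a density, the closest of $B$ replicates would miss the pole by about $e^{kI}/B$ and would add $Be^{-2kI}$ to the variance. This suggests a breakdown at $B=e^{2kI}$. But the bootstrap law is discrete, and the argument uses it at exponentially small scales, where it may have no atom at all. Whether it has one is a subset sum problem for the largest observations. We prove that $e^{2kI}$ is the true threshold throughout $\mathcal{R}$. For some indices outside $\mathcal{R}$ the argument is wrong: there are too few atoms, and even $B=\infty$ is harmless.

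Earlier work on the bootstrap in this area mainly concerns convergence in distribution. Athreya (1987) showed that it fails for a sample mean with infinite variance. It holds for the Kaplan-Meier estimator (Efron, 1981; Akritas, 1986) and for several extreme value statistics of complete data (Litvinova and Silvapulle, 2020; de Haan and Zhou, 2024). Hall (1990) observed that full-size resampling misses the bias of such statistics. Ghosh et al.\ (1984) showed that a consistent bootstrap law may have an inconsistent variance, Shao (1992) proposed truncation as a remedy, and Hahn and Liao (2021) showed that the error is on the conservative side. These results do not locate a critical $B$. Nor do large deviation principles for the bootstrap (see Barbe and Bertail, 1995), which concern windows of fixed width. To reach exponentially small windows we adapt a growth argument of Lueker (1998) for random subset sums. The phase transition that appears is akin to those of the random energy model (Derrida, 1981) and of number partitioning (Borgs et al., 2001).

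Section \ref{sec2} contains the results and Section \ref{sec3} some values of the threshold. The proofs are in Section \ref{sec4}. The lower bound for small windows and two lemmas are left to the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Since very small scales are involved, we need a condition on densities, but no second-order condition. We assume that $F$ and $G$ are absolutely continuous, that $\kappa_F(x):=xF'(x)/\oF(x)$ and $\kappa_G(x):=xG'(x)/\oG(x)$ are bounded, and that
\begin{equation}\label{vm}
\kappa_F(x)\to1/\gamma_1,\qquad\kappa_G(x)\to1/\gamma_2,\qquad\text{as }x\to\infty .
\end{equation}
The Pareto, Fr\'echet and Burr models satisfy these von Mises conditions. We also assume that
\begin{equation}\label{kk}
k/n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\,\log k/\log n>0 .
\end{equation}
With $h:=H^{-1}(1-k/n)$, the second requirement follows from the condition $\sqrt{k}h\oF(h)\to\infty$ under which (\ref{smn}) was obtained. These assumptions are in force throughout. The indices need not lie in $\mathcal{R}$ unless this is stated.

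Let $\Lambda:=-\log\oF$, $\varphi(x):=\int_x^\infty\oF(y)dy$ and $v_n:=v_{1n}+v_{2n}$, where
\[
v_{1n}:=\int_0^h\frac{\varphi^2\,d\Lambda}{n\oH},\qquad
v_{2n}:=\frac{\gamma_1^2}{p(1-\gamma_1)^4}\,\frac{(h\oF(h))^2}{k}.
\]
The bias of $\hm$ is described by
\[
\rho(t):=\frac{\gamma_1(t)}{1-\gamma_1(t)}-\frac{\varphi(t)}{t\oF(t)},\qquad\text{where }
\gamma_1(t):=\frac{\E[\log(Z/t)\mid Z>t]}{\PP(\delta=1\mid Z>t)}.
\]

A resample consists of $n$ pairs drawn with replacement from the data. A star marks a statistic computed from it with the same $k$, and $\PP^*$ is the probability given the data. Tied values are copies of one pair, so their order does not matter. Put
\[
T^*:=k(\widehat{\gamma}^*-\hp^*),\qquad Q^*:=\frac{\hm^*-\hm}{\sqrt{v_n}}.
\]
Formula (\ref{est}) defines $\hm^*$ exactly when $T^*<0$. Otherwise we set $\hm^*:=\hm$; deleting such replicates would change none of the results. For $B=B_n$ independent resamples, let $\overline{\mu}_B$ and $V_B$ be the empirical mean and variance of the values of $\hm^*$, and let $M_{r,B}$ be the average of the values of $|Q^*|^r$. We allow $B=\infty$, which stands for exact expectations under $\PP^*$.

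The first theorem identifies the quantity to be estimated and shows that only the pole can cause trouble.

\begin{theorem}\label{T1}
\textup{(i)} $(\hm-\mu-\beta\rho(z))/\sqrt{v_n}\tod\mathcal{N}(0,1)$.

\noindent\textup{(ii)} $\PP^*(T^*<-1)\toP1$. The conditional law of $Q^*\mathbf{1}\{T^*<-1\}$ converges in probability to $\mathcal{N}(0,1)$, together with all its moments and absolute moments.

\noindent\textup{(iii)} On $\mathcal{R}$,
\[
\frac{kv_n}{\beta^2}\toP\frac{\gamma_1^2(1-\alpha)^2}{p(1-\gamma_1)^4(1-2\alpha)}.
\]
When the hypotheses of $(\ref{smn})$ also hold, this limit is $\sigma^2$.
\end{theorem}

\noindent Now let $\xi:=\gamma E-D$, where $E$ is standard exponential and $D$ is an independent Bernoulli rv with parameter $p$. As $\E[\xi]=-\alpha<0$, the constant
\[
I:=-\log\min_{\lambda}\E[e^{\lambda\xi}]=\max_{0\leq\lambda<1/\gamma}\log\frac{1-\gamma\lambda}{1-p+pe^{-\lambda}}
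\]
is positive. For complete data, $I=1/\gamma_1-1+\log\gamma_1$.

\begin{theorem}\label{T2}
Let the indices lie in $\mathcal{R}$ and let $B\to\infty$. Then $I<\log2$, and
\begin{enumerate}
\item[(i)] $(\overline{\mu}_B-\hm)/\sqrt{v_n}\toP0$;
\item[(ii)] if $\limsup k^{-1}\log B<2I$, then $V_B/v_n\toP1$;
\item[(iii)] if $\liminf k^{-1}\log B>2I$, in particular if $B=\infty$, then $\PP(V_B/v_n>e^{\epsilon k})\to1$ for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

\noindent By (i), the bootstrap estimate of $m$ tends to zero whatever the value of $m$. To treat all indices and all moments, define, for $0<q\leq1$,
\[
\Psi_q(t):=\log\sum_{j=0}^\infty\frac{e^{tj}}{(e\,j!)^q},
\]
and let $\psi(q)$ be the unique root $y$ (see Lemma \ref{L1}) of
\begin{equation}\label{root}
\min_{\lambda}\E[\Psi_q(\lambda\xi-y)]=0 .
\end{equation}
Since $\Psi_1(t)=e^t-1$, we have $\psi(1)=-I$. For $r\geq1$ and $0\leq b<\infty$, put
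\[
\Phi_r(b):=\min_{1/r\leq q\leq1}\{(rq-1)b+r\psi(q)\},\qquad\Phi_r(\infty):=r\psi(1/r).
\]

\begin{theorem}\label{T3}
Let $r\geq1$, $B\to\infty$ and $k^{-1}\log B\to b\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\Phi_r(b)<0$, then $M_{r,B}\toP\E|\mathcal{N}(0,1)|^r$.
\item[(ii)] If $\Phi_r(b)>0$, then $k^{-1}\log M_{r,B}\toP\Phi_r(b)$.
\end{enumerate}
In all cases $(\overline{\mu}_B-\hm)/\sqrt{v_n}\toP0$, so that $V_B/v_n=M_{2,B}+o_{\PP}(1)$.
\end{theorem}

\begin{remark}
The exact bootstrap variance is therefore consistent if
\[
\min_\lambda\E\Big[\log\sum_{j\geq0}\frac{e^{\lambda j\xi}}{\sqrt{j!}}\Big]<\frac12,
\]
and exponentially too large under the opposite strict inequality. The first case does occur. As $\gamma\to0$ and then $\lambda\to\infty$, the expectation tends to $(1-p)\log\sum_j(j!)^{-1/2}=(1-p)\times1.244\ldots$ Hence $V_\infty$ is consistent when $p\geq0.6$ and $\gamma_1$ is small enough. We make no claim about the boundary case $\Phi_r(b)=0$.
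\end{remark}

\begin{remark}
The failure is easy to repair. By Theorem \ref{T1}, discarding the replicates with $\hp^*-\widehat{\gamma}^*\leq1/k$ gives a consistent variance for every $B\to\infty$. One may also avoid resampling and use the statistic $\widehat{v}_n$ in $(\ref{vhat})$.
\end{remark}

\section{\textbf{Numerical illustration}}\label{sec3}

\noindent Table \ref{Tab1} lists the critical value $2I$ of $k^{-1}\log B$, computed from its definition. The first three rows cover the design of the simulation study of Soltane et al.\ (2015). All the entries correspond to indices in $\mathcal{R}$.

\begin{table}[h]\centering
\begin{tabular}{c|cccc}\hline
 & $p=0.4$ & $p=0.5$ & $p=0.6$ & $p=0.7$\\\hline
$\gamma_1=0.3$ & $0.349$ & $0.474$ & $0.626$ & $0.817$\\
$\gamma_1=0.4$ & $0.234$ & $0.315$ & $0.410$ & $0.525$\\
$\gamma_1=0.5$ & $0.149$ & $0.198$ & $0.253$ & $0.318$\\
$\gamma_1=0.7$ & $0.045$ & $0.059$ & $0.073$ & $0.088$\\\hline
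\end{tabular}\medskip
\caption{The critical exponent $2I$}\label{Tab1}
\end{table}

\noindent In the table, both heavier tails and heavier censoring lower the threshold. For $p=0.4$, the quantity $e^{2Ik}$ reaches $1000$ only at $k\approx46$ when $\gamma_1=0.5$, and at $k\approx152$ when $\gamma_1=0.7$. The theorems ignore factors $e^{o(k)}$, so these figures are only indicative. They do suggest that ordinary choices of $B$ can be affected.

\section{\textbf{Proofs}}\label{sec4}

\noindent We order the data downwards, $Z_{(1)}>\dots>Z_{(n)}$, with indicators $\delta_{(i)}$, so that $z=Z_{(k+1)}$. Resamples are generated by drawing ranks, independently of the data. The letter $C$ denotes varying constants, and whp means with probability tending to one. Whp, $z\geq1$ and $Z_{(1)}\leq n^C$.

Given $Z_{(j)}=t$ and the smaller observations, the $j-1$ larger ones, in their order of appearance, are independent with the law of $(Z,\delta)$ given $Z>t$. Under that law, $\log(Z/t)$ has sub-densities
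\[
\kappa_F(te^x)\oH(te^x)/\oH(t)\ \text{ on }\{\delta=1\},\qquad\kappa_G(te^x)\oH(te^x)/\oH(t)\ \text{ on }\{\delta=0\}.
\]
By (\ref{vm}), they converge to those of $(\gamma E,D)$ as $t\to\infty$, and are eventually bounded by $Ce^{-x/\gamma'}$ for any $\gamma'>\gamma$. Hence, if $j\to\infty$ and $j/n\to0$,
\begin{equation}\label{lln}
\frac1j\sum_{i\leq j}f\big(\log(Z_{(i)}/Z_{(j)}),\delta_{(i)}\big)\toP\E[f(\gamma E,D)]
\end{equation}
for every continuous $f$ that is $O(e^{x/\gamma'})$ for some $\gamma'>\gamma$. Moreover, for large $t$, the density $f_t$ of $\log(Z/t)-\delta$ given $Z>t$ satisfies
\begin{equation}\label{dens}
C^{-1}\leq f_t(x)\,\oH(t)/\oH(te^{x+1})\leq C,\qquad x>-1 .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Let $g:=\gamma_1/(1-\gamma_1)$ and $\widehat{g}:=\hg/(1-\hg)$. Karamata's theorem gives $\varphi(x)\sim gx\oF(x)$. We have $1/(Cn)\leq v_{1n}\leq v_n\leq C/k$. Restricting the integral $v_{1n}$ to $[x/4,x/2]$ for large $x$, we also get, for all $x\leq2h$,
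\begin{equation}\label{bounds}
\frac{x^2\oF^2(x)}{n\oH(x)}\leq Cv_{1n},\qquad
\frac{\varphi(x)}{n\oH(x)}\leq C\frac{h\oF(h)}{k}\leq C\sqrt{\frac{v_{1n}}{k}} .
\end{equation}
In particular, replacing $h$ by $(1\pm\epsilon)h$ changes $v_{1n}$ by $O(\epsilon v_{1n})$.

Up to $Z_{(1)}$, the process $M:=\oF_n/\oF-1$ is a locally square integrable martingale with
\[
d\langle M\rangle(x)=\frac{(1+M(x-))^2\,d\Lambda(x)}{n\oH_n(x-)},
\]
where $H_n$ is the empirical version of $H$ (Gill, 1983). Doob's inequality for the martingale $\oH_n/\oH$ and Lenglart's inequality for $M$, stopped when $|M|$ exceeds $1$, give
\begin{equation}\label{ratio}
\sup_{x\leq2h}\big(|\oH_n(x)/\oH(x)-1|+|M(x)|\big)\toP0,
\end{equation}
because $\int_0^{2h}d\Lambda/(n\oH)\leq1/(n\oH(2h))\to0$. It follows that $z/h\toP1$ and $\beta/(h\oF(h))\toP1$.\medskip

\noindent\textit{Assertion (i).} An integration by parts yields
\[
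\hm-\mu-\beta\rho(z)=\int_0^z\varphi\,dM+\beta\Big(\widehat{g}-\frac{\gamma_1(z)}{1-\gamma_1(z)}\Big).
\]
The first term is a martingale evaluated at the stopping time $z$. By (\ref{bounds}) and (\ref{ratio}), its predictable variation is $(1+o_{\PP}(1))v_{1n}$, and its possible jump sizes are uniformly $O_{\PP}(\sqrt{v_{1n}/k})$. By Rebolledo's central limit theorem (Andersen et al., 1993, Section II.5), it is asymptotically $\mathcal{N}(0,v_{1n})$.

Next, condition on the past at time $z$. Since $\gamma E-\gamma_1D$ has variance $p\gamma_1^2$, Lyapunov's theorem for the $k$ remaining observations shows that $\sqrt{k}(\hg-\gamma_1(z))$ has the conditional limit $\mathcal{N}(0,\gamma_1^2/p)$. So the second term is asymptotically $\mathcal{N}(0,v_{2n})$ and independent of the first.\medskip

\noindent\textit{Assertion (iii).} The function $x^2\oF^2(x)/\oH(x)$ varies regularly with index $(1-2\alpha)/\gamma>0$. By Karamata's theorem, $kv_{1n}/(h\oF(h))^2\to pg^2/(1-2\alpha)$. Adding $kv_{2n}/(h\oF(h))^2=pg^2/\alpha^2$ gives the stated limit.

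Put $\Upsilon_t(x):=x^{1/\gamma_1}\oF(tx)/\oF(t)-1$. The hypotheses of (\ref{smn}) include the convergence of $\Upsilon_t/A_1(t)$ and of $\sqrt{k}A_1(h)$, where $A_1$ is of constant sign and regularly varying with negative index. The first convergence is then locally uniform and bounded on $[1,\infty)$ (de Haan and Ferreira, 2006, Theorem 2.3.9). Now
\begin{align*}
\frac{\varphi(t)}{t\oF(t)}-g&=\int_1^\infty x^{-1/\gamma_1}\Upsilon_t(x)dx,\\
\gamma_1(t)-\gamma_1&=-\frac{\gamma_1}{\PP(\delta=1\mid Z>t)}\int_1^\infty\Upsilon_t(x)\,d\Big(x^{-1/\gamma_1}\frac{\oG(tx)}{\oG(t)}\Big).
\end{align*}
Thus $\rho(t)/A_1(t)$ converges, and $\sqrt{k}\rho(z)$ tends in probability to a constant. Comparing (i) with (\ref{smn}) identifies $\sigma^2$.\medskip

\noindent\textit{Assertion (ii).} Let $\nu_i$ be the number of draws of rank $i$, and $W_i:=\nu_1+\dots+\nu_i$. Then $z^*=Z_{(R)}$, where $W_{R-1}\leq k<W_R$. Define
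\[
\Delta_l:=\frac{W_{l-1}}{l-1}-\frac{W_l}{l},\qquad N_i:=\sum_{l>i}\delta_{(l)}\Delta_l,\qquad\zeta_i:=\log\frac{Z_{(i)}}{z}-\hg\delta_{(i)} .
\]
As linear forms in $\nu$, the $\Delta_l$ have mutually orthogonal coefficient vectors, with zero sums and squared norms $1/(l(l-1))$. For $l>k$, these vectors are also orthogonal to $(\zeta_1,\dots,\zeta_k,0,\dots,0)$, because $\sum_{i\leq k}\zeta_i=0$.

By Bernstein's inequality, for large $n$ and any vector $a$ determined by the data,
\begin{equation}\label{bern}
\Big|\sum_ia_i(\nu_i-1)\Big|\leq\|a\|_2\log^2n
\end{equation}
outside an event of $\PP^*$-probability at most $2e^{-(\log n)^2/2}$. Let $\mathcal{G}$ be the event that (\ref{bern}) holds for all the forms $N_i-N_j$ and for the restrictions of the vectors $(1)_l$, $(\delta_{(l)}/l^2)_l$ and $(\zeta_l)_l$ to all intervals of indices. Its complement has probability smaller than any power of $1/n$.

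We work on $\mathcal{G}$, and write $\tO$ for bounds that hold up to a power of $\log n$. Thus $\nu_l=\tO(1)$, $W_l=l+\tO(\sqrt{l})$ and
\[
\tau:=(R-k)/k=(k-W_k)/k+\tO(k^{-3/4}).
\]
For $i\geq k/2$ and $Z_{(i+1)}\leq x<Z_{(i)}$, we have $\oF_n^*(x)=\prod_{l>i}(1-\delta_{(l)}\nu_l/W_l)$. A Taylor expansion gives
\[
\log\frac{\oF_n^*(x)}{\oF_n(x)}=N_i+\sum_{l>i}\delta_{(l)}\frac{(\nu_l-1)(W_l-l)}{l^2}+\tO(1/i).
\]
On a block $j^2<l\leq(j+1)^2$, the quantity $W_l-l$ equals a constant of size $\tO(j)$ plus $\tO(\sqrt{j})$. By (\ref{bern}), the block contributes $\tO(j^{-5/2})$ to the sum. As $N_i=\tO(i^{-1/2})$, we obtain
\begin{equation}\label{kmstar}
\oF_n^*(x)/\oF_n(x)=1+N_i+\tO(i^{-3/4}).
\end{equation}
The integral of this remainder against $\oF_n(x)dx$ over $[0,z]$ is whp $\tO(k^{-1/4}\sqrt{v_n})$. This follows from (\ref{bounds}) and (\ref{ratio}), applied on $O(\log n)$ dyadic intervals.

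We turn to the displacement of the threshold. The spacings of $-\log\oH(Z_{(i)})$ are independent exponential rv's with means $1/i$. Given the $Z$'s, the indicators of rank near $k$ are independent with means $p+o_{\PP}(1)$. So, by (\ref{vm}) and Kolmogorov's inequality, whp and uniformly in $|i-k|\leq\sqrt{k}\log^3n$,
\begin{align*}
k\log(z/Z_{(i)})&=(\gamma+o(1))(i-k)+\tO(k^{1/4}),\\
\sum_{l\leq i}\delta_{(l)}-\sum_{l\leq k}\delta_{(l)}&=(p+o(1))(i-k)+\tO(k^{1/4}).
\end{align*}
Let $\varepsilon$ denote any term bounded by $o(1)|W_k-k|/k+\tO(k^{-3/4})$. Its norm in every $L^r(\PP^*)$, $r<\infty$, is $o(k^{-1/2})$. Since $N_R=N_k+\tO(k^{-3/4})$, the last two relations and (\ref{kmstar}) give
\[
\int_z^{z^*}\oF_n^*(x)dx=\beta(-\gamma\tau+\varepsilon),\qquad\beta^*=\beta(1+N_k+\alpha\tau+\varepsilon).
\]
The two terms in $\tau$ cancel in $\hm^*$, up to $\beta\varepsilon$, because $g\alpha=\gamma$. Likewise $\hp^*=\hp+\tO(k^{-1/2})$ and
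\begin{align*}
k\hp^*(\hg^*-\hg)&=\sum_{i\leq R}\nu_i\zeta_i+k\log(z/z^*)+\tO(1)\\
&=\sum_{i\leq k}\nu_i\zeta_i-\gamma_1pk\tau+\gamma k\tau+k\varepsilon=\sum_{i\leq k}\nu_i\zeta_i+k\varepsilon .
\end{align*}
In particular, $T^*<-1$ on $\mathcal{G}$. Collecting terms, we find on $\mathcal{G}$ that $\hm^*-\hm=L^*+\beta\varepsilon+\tO(k^{-1/4}\sqrt{v_n})$, where
\[
L^*:=\sum_{l>k}\delta_{(l)}\widehat{\varphi}_l\Delta_l+\frac{\beta}{k\hp(1-\hg)^2}\sum_{i\leq k}\nu_i\zeta_i,\qquad
\widehat{\varphi}_l:=\int_{Z_{(l)}}^z\oF_n(x)dx+\widehat{g}\beta .
\]
Off $\mathcal{G}$, both $L^*$ and $\hm^*\mathbf{1}\{T^*<-1\}\leq(k+1)Z_{(1)}$ are bounded by a power of $n$. Hence $Q^*\mathbf{1}\{T^*<-1\}-L^*/\sqrt{v_n}$ tends to zero in every $L^r(\PP^*)$, in probability.

Under $\PP^*$, $L^*$ is a sum of $n$ independent centred terms. By (\ref{bounds}) and (\ref{ratio}), each of them is $\tO(\sqrt{v_n/k})$. By orthogonality, the variance of $L^*$ is
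\begin{equation}\label{vhat}
\widehat{v}_n:=\sum_{l>k}\frac{\delta_{(l)}\widehat{\varphi}_l^{\,2}}{l(l-1)}+\frac{\beta^2}{(k\hp)^2(1-\hg)^4}\sum_{i\leq k}\zeta_i^2 .
\end{equation}
The second term is $(1+o_{\PP}(1))v_{2n}$, by (\ref{lln}). By (\ref{ratio}), the first is equivalent to the sum of $\delta\varphi^2(Z)/(n\oH(Z))^2$ over the observations with $Z\leq z$. With $(1\pm\epsilon)h$ in place of $z$, that sum has mean $(1+O(\epsilon))v_{1n}$ and variance $O(v_{1n}^2/k)$. Therefore $\widehat{v}_n/v_n\toP1$. Lindeberg's theorem gives the normal limit, and Bernstein's inequality the uniform integrability of all powers.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

The \emph{configuration} of a resample is $w=(R;w_1,\dots,w_R)$, where $z^*=Z_{(R)}$ and $w_i$ is the number of copies of $Z_{(i)}$ among the $k$ largest resampled values. Thus $\sum w_i=k$, and $T^*$ equals
\[
T(w):=\sum_{i\leq R}w_i\xi_{i,R},\qquad\xi_{i,R}:=\log(Z_{(i)}/Z_{(R)})-\delta_{(i)} .
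\]
The probability $\pi(w)$ of a configuration does not depend on the data. For $w$ to occur, $k$ draws must take prescribed ranks and all the others must have rank at least $R$. Conversely, when $w_R=0$, it suffices that $\nu_i=w_i$ for $i<R$ and $\nu_R=1$. The multinomial formula then gives
\begin{equation}\label{pi}
\pi(w)\leq\frac{e^{-(R-1)(1-k/n)}}{\prod w_i!},\qquad
\pi(w)\geq\frac{e^{-R-o(k)}}{\prod w_i!}\ \text{ if }w_R=0,\ R=O(k).
\end{equation}
When $T^*<0$, we have $1/(1-\hg^*)=k\hp^*/|T^*|$, $1\leq k\hp^*\leq k$ and $\beta^*\geq z^*k/n$. Therefore
\begin{equation}\label{pole}
\frac{z^*}{n|T^*|}\leq\hm^*\leq Z_{(1)}\Big(1+\frac{k}{|T^*|}\Big).
\end{equation}
Note that powers of $n$ are $e^{o(k)}$, by (\ref{kk}).\medskip

\noindent\textit{Counting configurations near the pole.} Fix $0<q\leq1$. Let $y:=\psi(q)$, and let $\lambda\in(0,q/\gamma)$ be the minimizer in (\ref{root}). For any $x\in(0,1)$, there are at most $x^{-k}(1-x)^{-R}$ configurations with a given $R$. Taking $1-x=e^{-q/4}$ and using (\ref{pi}), we find a constant $L$ such that
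\begin{equation}\label{far}
\sum_{w:R>Lk}\pi(w)^q\leq e^{k\psi(q)} .
\end{equation}
For a given $R\leq Lk$, we use $\mathbf{1}\{|T|\leq2\}\leq e^{2\lambda+\lambda T}$, insert the factor $e^{y(k-\sum w_i)}=1$ and then sum freely over the $w_i$. This bounds the sum of $\pi(w)^q\mathbf{1}\{|T(w)|\leq2\}$ by
\[
\exp\{ky+S_R+o(k)\},\qquad S_R:=\sum_{i\leq R}\Psi_q(\lambda\xi_{i,R}-y).
\]
By (\ref{lln}), (\ref{root}) and (\ref{Psi}) below, $S_{\lceil tk\rceil}=o_{\PP}(k)$ for each $t>0$. As $\Psi_q$ is increasing and at least $-q$, the sequence $S_R+qR$ is non-decreasing. A finite grid of values of $t$ then shows that $\max_{R\leq Lk}S_R\leq o_{\PP}(k)$. Hence
\begin{equation}\label{near}
\sum_{w:R\leq Lk}\pi(w)^q\,\mathbf{1}\{|T(w)|\leq2\}\leq\exp\{k\psi(q)+o_{\PP}(k)\}.
\end{equation}

\noindent\textit{The upper bound.} Let $\widehat{\pi}(w)$ be the relative frequency of $w$ among the $B$ resamples, with $\widehat{\pi}=\pi$ if $B=\infty$. Put
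\[
\Sigma:=\sum_w\widehat{\pi}(w)|T(w)|^{-r}\mathbf{1}\{-1\leq T(w)<0\}.
\]
By Theorem \ref{T1}(ii) and Chebyshev's inequality, the replicates with $T^*<-1$ contribute $\E|\mathcal{N}(0,1)|^r+o_{\PP}(1)$ to $M_{r,B}$. By (\ref{pole}), the others contribute whp at most $n^C\Sigma$.

Cut the half-line into $n^3$ consecutive cells of $H$-probability $n^{-3}$. Let $\mathcal{C}$ be the $\sigma$-field generated by the cells and the indicators of all observations. Whp, the following $\mathcal{C}$-measurable event occurs:
\begin{enumerate}
\item[(a)] no two observations share a cell;
\item[(b)] every observed pair (cell, indicator) has probability at least $n^{-5}$;
\item[(c)] the cells of the observations of rank at most $Lk$ lie in $\{n^{-2}\leq\oH\leq2Lk/n\}$.
\end{enumerate}
On this event, given $\mathcal{C}$, the $\log Z_{(i)}$ are independent with densities at most $Cn^5$, since $\log Z$ has a bounded density. If $w_R=k$, then $T(w)\in\{0,-k\}$, and $w$ does not contribute to $\Sigma$. Otherwise $w_i\geq1$ for some $i<R$, so $T(w)$ has a conditional density at most $Cn^5$. Moreover, by (c) and (\ref{vm}), if $R\leq Lk$ then $T(w)$ changes by $O(k/n)$ when the observations move within their cells. Thus, for $0<\theta<1/r$,
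\[
\E\big[|T(w)|^{-r\theta}\mathbf{1}\{-1\leq T(w)<0\}\,\big|\,\mathcal{C}\big]\leq Cn^5\,\mathbf{1}\{R>Lk\text{ or }|T(w)|\leq2\}.
\]
A non-zero frequency is at least $1/B$. So, for $\theta\leq q\leq1$, Jensen's inequality gives $\E[\widehat{\pi}(w)^\theta]\leq B^{q-\theta}\pi(w)^q$, with $\infty^0:=1$. We combine these two bounds with the subadditivity of $x^\theta$, with (\ref{far}) and (\ref{near}), and with Markov's inequality given $\mathcal{C}$. The result is
\[
\Sigma^\theta\leq B^{q-\theta}\exp\{k\psi(q)+o_{\PP}(k)\}.
\]
If $b<\infty$, take for $q$ a minimizer in the definition of $\Phi_r(b)$. If $b=\infty$, take $q=\theta$. Letting $\theta\uparrow1/r$, we obtain
\[
\Sigma\leq\exp\{k\Phi_r(b)+o_{\PP}(k)\}.
\]
This proves (i) and the upper bound in (ii). Since $\Phi_1\equiv-I<0$, the replicates with $-1\leq T^*<0$ are always negligible in the average of the values of $Q^*$. The statement on $\overline{\mu}_B$ therefore follows from Theorem \ref{T1}(ii).\medskip

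\noindent\textit{The lower bound.} For $0<q\leq1$, with $\lambda$ and $y$ as above, let $J$ be an rv whose law given $\xi=x$ is
\begin{equation}\label{tilt}
P_q(j\mid x):=(e\,j!)^{-q}\exp\{(\lambda x-y)j-\Psi_q(\lambda x-y)\},\qquad j\geq0 .
\end{equation}
Define
\begin{equation}\label{usc}
u(q):=\frac{\E[\log(e\,J!)]}{\E[J]},\qquad s(q):=\psi(q)+qu(q),\qquad c(q):=u(q)-s(q).
\end{equation}
Informally, the law (\ref{tilt}) describes $e^{ks}$ configurations near the pole, each of probability $e^{-ku}$. By Lemma \ref{L1}, $u$ is continuous and $c\geq0$.

Let $0<d<\min(s,b-c)$. By Proposition \ref{P1}, the event $\{-e^{-dk}\leq T^*<0,\ z^*\geq1\}$ has $\PP^*$-probability at least $\exp\{-k(c+d)-o_{\PP}(k)\}$. As $b>c+d$, Chebyshev's inequality shows that whp its frequency among the replicates is at least half its probability. On this event $Q^*\geq e^{dk-o(k)}$, by (\ref{pole}). Letting $d$ increase, we conclude that, whenever $\min(s,b-c)>0$,
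\begin{equation}\label{low}
k^{-1}\log M_{r,B}\geq(r-1)\min\{s(q),b-c(q)\}-c(q)-o_{\PP}(1).
\end{equation}
If $b\leq u(1)$, choose $q=1$. Otherwise, if $b\geq u(1/r)$, choose $q=1/r$. In the remaining case, choose $q\in(1/r,1)$ with $u(q)=b$. By (\ref{usc}), the constant on the right of (\ref{low}) is in each case $(rq-1)b+r\psi(q)$, with $0\cdot\infty:=0$. It is thus at least $\Phi_r(b)$. When $\Phi_r(b)>0$, this forces $\min(s,b-c)>0$, so (\ref{low}) applies and (ii) follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

By passing to subsequences, we may assume that $k^{-1}\log B\to b$. Assertions (i) and (ii) follow from Theorem \ref{T3}, since $\Phi_2(b)\leq b-2I$. As $c(1)=I$, assertion (iii) follows from (\ref{low}), with $r=2$ and $q=1$, once we show that on $\mathcal{R}$
\begin{equation}\label{key}
I<\log2<s(1).
\end{equation}

For the first inequality, it suffices that $2(1-p+pe^{-\lambda})-1+\gamma\lambda>0$ for all $\lambda\geq0$. This is clear if $p\leq1/2$. Otherwise we use $\gamma>p-1/2$ to bound the expression from below by
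\[
1-2p+2pe^{-\lambda}+(p-1/2)\lambda .
\]
This bound is affine in $p$. It equals $e^{-\lambda}>0$ at $p=1/2$, and $2e^{-\lambda}+\lambda/2-1\geq\log2-1/2>0$ at $p=1$.

For $q=1$, the law (\ref{tilt}) is Poisson with mean $\Theta:=e^{\lambda\xi+I}$. Here $\E[\Theta]=1$ and $\E[\Theta\xi]=0$, so $\E[\Theta\log\Theta]=I$. Let $e^x\omega(x)$ be the mean of $\log j!$ under the Poisson law with mean $e^x$. Summing the identity $\log i=\int_0^1(1-(1-t)^{i-1})dt/|\log(1-t)|$ over $i\leq j$ gives
\[
\omega(x)=\int_0^1\frac{\chi(te^x)}{|\log(1-t)|}dt,\qquad\chi(v):=1-\frac{1-e^{-v}}{v}.
\]
Consequently,
\[
\omega'(x)=\int_0^{e^x}\chi'(v)\frac{ve^{-x}}{|\log(1-ve^{-x})|}dv .
\]
The function $\chi$ increases from $0$ to $1$, while $t/|\log(1-t)|$ decreases from $1$ to $0$. So $\omega$ is convex and $\omega'\leq1$. Jensen's inequality for the probability $\Theta\,d\PP$, followed by $I<\log2$, yields
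\[
s(1)=1+\E[\Theta\,\omega(\log\Theta)]-I\geq1+\omega(I)-I\geq1+\omega(\log2)-\log2 .
\]
Finally, keeping only the terms $j=2,3,4$,
\[
\omega(\log2)\geq\frac{e^{-2}}{2}\Big(2\log2+\frac43\log6+\frac23\log24\Big)>0.39>2\log2-1 .
\]
This proves (\ref{key}).\hfill$\Box$

\section{\textbf{Appendix}}

\noindent The next proposition bounds from below the bootstrap probability of windows next to the pole, down to the width $e^{-ks(q)}$.

\begin{proposition}\label{P1}
For $0<q\leq1$ and $0<d<s(q)$,
\[
\PP^*\big(-e^{-dk}\leq T^*<0,\ z^*\geq1\big)\geq\exp\{-k(c(q)+d)-o_{\PP}(k)\}.
\]
\end{proposition}

\begin{proof}
Fix $\epsilon>0$ with $(1-\epsilon)s>d$. By (\ref{dens}), there is a $c_0>0$ such that $f_t\geq c_0/2$ on $(-1,1)$ for all large $t$. Put
\[
N:=\lfloor(1-\epsilon)k/\E[J]\rfloor,\qquad R:=N+\lceil4\epsilon k/c_0\rceil+1 .
\]
Since $Z_{(R)}\toP\infty$, we may argue conditionally on $Z_{(R)}=t$, for an arbitrary sequence $t=t_n\to\infty$. The values $\xi_1,\dots,\xi_{R-1}$ of $\log(Z/t)-\delta$ for the larger observations, in their order of appearance, are then independent with density $f_t$. We use the first $N$ of them to produce many well-spread sums, and keep the others in reserve.\smallskip

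\textit{Step 1: many vectors of multiplicities.} For $i\leq N$, round $\xi_i$ down to a multiple $x_i$ of $1/k$. Given $x=(x_i)$, draw independent $J_i$ with laws $P_q(\cdot\mid x_i)$. By Lemma \ref{L1} and $\lambda\gamma<q$, the summands below have a bounded moment of some order greater than one. The weak law of large numbers, together with $\E[J\xi]=0$ and (\ref{root}), gives
\begin{gather*}
\frac1k\sum J_i\toP1-\epsilon,\qquad\frac1k\sum J_ix_i\toP0,\\
\frac1k\sum\log(e\,J_i!)\toP(1-\epsilon)u,\qquad-\frac1k\sum\log P_q(J_i\mid x_i)\toP(1-\epsilon)s .
\end{gather*}
So, whp, the integer vectors that satisfy these four relations up to a suitable deterministic $o(1)$ have probability at least $1/2$ given $x$. By the last relation, there are at least $e^{(1-\epsilon)sk-o(k)}$ of them. We keep those with the most frequent sum of coordinates. This gives a set $\mathcal{W}$ and an integer $m\sim\epsilon k$, both determined by $x$, such that $|\mathcal{W}|\geq e^{(1-\epsilon)sk-o(k)}$ and, for all $w\in\mathcal{W}$,
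\begin{equation}\label{W}
\sum w_i=k-m,\qquad\sum w_i\xi_i=o(k),\qquad\prod(e\,w_i!)\leq e^{(1-\epsilon)uk+o(k)} .
\end{equation}

\textit{Step 2: their sums are spread out.} Cut the line into half-open intervals of length $\ell:=e^{-dk}/2$. Let $n_j$ be the number of $w\in\mathcal{W}$ with $\sum w_i\xi_i$ in the $j$-th interval. Given $x$, the $\xi_i$ are independent with densities at most $Ck$, by (\ref{dens}). Hence two distinct integer vectors fall in the same interval with probability at most $Ck\ell$, and
\[
\E\Big[\sum_jn_j^2\,\Big|\,x\Big]\leq|\mathcal{W}|+Ck\ell|\mathcal{W}|^2 .
\]
As $\ell|\mathcal{W}|\to\infty$, we have whp $\sum n_j^2\leq k^2\ell|\mathcal{W}|^2$.

Call an interval heavy if $n_j\geq\ell|\mathcal{W}|/(2k)$. By (\ref{W}), at most $k/\ell$ intervals are occupied, so the heavy ones contain at least half of $\mathcal{W}$. By the Cauchy-Schwarz inequality, there are at least $1/(4k^2\ell)$ of them. Let $A$ be their union, shifted to the right by $\ell$. Then $A$ lies within distance $o(k)$ of the origin and has Lebesgue measure at least $1/(4k^2)$. For each $a\in A$, at least $\ell|\mathcal{W}|/(2k)$ vectors of $\mathcal{W}$ satisfy
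\begin{equation}\label{hit}
-e^{-dk}\leq\sum w_i\xi_i-a<0 .
\end{equation}

\textit{Step 3: reaching the pole.} The density $f_t$ is a mixture that gives weight $c_0$ to the uniform law on $(-1,1)$. On an enlarged probability space, the reserve therefore contains whp $3m$ independent uniform rv's, independent of $A$. By Lemma \ref{L2}, whp some $m$ of them have a sum $-a$ with $a\in A$.

Give multiplicity one to these $m$ observations, and multiplicity zero to the rest of the reserve and to $Z_{(R)}$. Each vector satisfying (\ref{hit}) then becomes a different configuration with $-e^{-dk}\leq T<0$ and $z^*=t\geq1$. By (\ref{pi}) and (\ref{W}), their total probability is at least
\[
\frac{\ell|\mathcal{W}|}{2k}\,e^{-(1-\epsilon)uk-4\epsilon k/c_0-o(k)}\geq\exp\{-k(d+c+4\epsilon/c_0+o(1))\}.
\]
Since $\epsilon$ can be taken arbitrarily small, the proposition follows.
\end{proof}

\begin{lemma}\label{L1}
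For $0<q\leq1$, equation $(\ref{root})$ has a unique root $\psi(q)$, and the minimum is attained at a unique $\lambda\in(0,q/\gamma)$. For every $r\geq1$,
\begin{equation}\label{Psi}
q(e^{t/q}-1)\leq\Psi_q(t)\leq2qe^{t/q}+C,\qquad\E[J^r\mid\xi=x]\leq C(1+e^{\lambda x/q})^r .
\end{equation}
Moreover, $\E[J\xi]=0$, $c(q)\geq0$, and the functions $\psi$ and $u$ are continuous.
\end{lemma}

\begin{proof}
With $v=e^{t/q}$, we have $\Psi_q(t)=-q+\log\sum_j(v^j/j!)^q$. The lower bound follows from the subadditivity of $x^q$, and the upper bound from $v^j/j!\leq2^{-j}e^{2v}$. For $j\geq2v$, consecutive terms of the series have ratio at most $2^{-q}$, which gives the moment bound. All the constants are locally uniform in the parameters.

By dominated convergence, $K(q,\lambda,y):=\E[\Psi_q(\lambda\xi-y)]$ is continuous on $\{\lambda<q/\gamma\}$ and may be differentiated in $\lambda$ under the expectation. It is strictly convex in $\lambda$. By the lower bound in (\ref{Psi}), it tends to infinity as $\lambda\to-\infty$ or $\lambda\uparrow q/\gamma$, and is infinite for $\lambda\geq q/\gamma$. Its derivative at $\lambda=0$ is $\Psi_q'(-y)\E[\xi]<0$. So it has a unique minimizer, which lies in $(0,q/\gamma)$ and is continuous in $(q,y)$.

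The minimum is continuous in $(q,y)$, and decreases strictly from $\infty$ to $-q$ as $y$ runs over the line. Hence $\psi$ is well defined and continuous, and so is $u$, by dominated convergence. The first-order condition in $\lambda$ reads $\E[J\xi]=0$. Together with (\ref{root}), it gives
\[
c(q)\E[J]=\E\big[\log\{P_q(J\mid\xi)\,e\,J!\}\big].
\]
This is an average of Kullback-Leibler divergences from the Poisson law with mean one, so it is non-negative.
\end{proof}

\noindent The first part of the next proof is a variant of the argument of Lueker (1998).

\begin{lemma}\label{L2}
Let $A=A_m$ be Borel sets of Lebesgue measure $|A|\geq m^{-3}$, lying within distance $o(m)$ of the origin. With probability tending to one, among $3m$ independent uniform rv's on $(-1,1)$ there are $m$ whose sum belongs to $-A$.
\end{lemma}

\begin{proof}
For large $m$, some unit interval $O_0$ satisfies $|A\cap O_0|\geq m^{-4}$. Take $m':=\lfloor\sqrt{m}\rfloor$ pairs $(U_i,U_i')$ of the rv's. Starting from $A^0:=A$, put
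\[
A^i:=(A^{i-1}+U_i)\cup(A^{i-1}+U_i'),\qquad O_i:=O_{i-1}+U_i,\qquad\theta_i:=|A^i\cap O_i| .
\]
Then $\theta_i\geq\theta_{i-1}+g_i$, where
\[
g_i:=\big|\big((A^{i-1}\cap O_{i-1})+U_i'-U_i\big)\cap(O_{i-1}\setminus A^{i-1})\big|\leq\theta_{i-1} .
\]
The density of $U_i'-U_i$ is at least $1/4$ on $[-1,1]$. By Fubini's theorem, the mean of $g_i$ given the previous pairs is at least $\theta_{i-1}(1-\theta_{i-1})/4$. Since $1/\theta_{i-1}-1/\theta_i\geq g_i/(2\theta_{i-1}^2)$, we get
\[
\E[1/\theta_i-1]\leq\tfrac78\,\E[1/\theta_{i-1}-1].
\]
Thus $\PP(\theta_{m'}<1/2)\leq(7/8)^{m'}m^4\to0$. The centre $x$ of $O_{m'}$ is still $o(m)$.

Now take $2m$ further rv's, and consider the sums of their subsets of size $m-m'-1$. Whp the smallest sum is below $-m/3$, the largest is above $m/3$, and all gaps between consecutive order statistics are below $1/2$. One passes from the smallest sum to the largest by repeatedly replacing an element with the next order statistic. Hence some sum $S$ satisfies $|x+S|\leq1/2$, and then $|(A^{m'}+S)\cap[-1,1]|\geq1/2$.

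Each of the remaining $m-2m'$ rv's lies in $-(A^{m'}+S)$ with probability at least $1/4$, independently of the others. So whp one of them does. This rv, the subset with sum $S$ and a suitable member of each pair are the $m$ required variables.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akritas, M.G. (1986). Bootstrapping the Kaplan-Meier estimator. \textit{J. Amer. Statist. Assoc.} 81, 1032--1038.

Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \textit{Statistical Models Based on Counting Processes.} Springer.

Athreya, K.B. (1987). Bootstrap of the mean in the infinite variance case. \textit{Ann. Statist.} 15, 724--731.

Barbe, P. and Bertail, P. (1995). \textit{The Weighted Bootstrap.} Springer.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. \textit{Random Structures Algorithms} 19, 247--288.

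de Haan, L. and Ferreira, A. (2006). \textit{Extreme Value Theory: An Introduction.} Springer.

de Haan, L. and Zhou, C. (2024). Bootstrapping extreme value estimators. \textit{J. Amer. Statist. Assoc.} 119, 382--393.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \textit{Phys. Rev. B} 24, 2613--2626.

Efron, B. (1981). Censored data and the bootstrap. \textit{J. Amer. Statist. Assoc.} 76, 312--319.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \textit{Bernoulli} 14, 207--227.

Ghosh, M., Parr, W.C., Singh, K. and Babu, G.J. (1984). A note on bootstrapping the sample median. \textit{Ann. Statist.} 12, 1130--1135.

Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \textit{Ann. Statist.} 11, 49--58.

Hahn, J. and Liao, Z. (2021). Bootstrap standard error estimates and inference. \textit{Econometrica} 89, 1963--1977.

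Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. \textit{J. Multivariate Anal.} 32, 177--203.

Litvinova, S. and Silvapulle, M.J. (2020). Consistency of full-sample bootstrap for estimating high-quantile, tail probability, and tail index. arXiv:2004.12639.

Lueker, G.S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. \textit{Random Structures Algorithms} 12, 51--62.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \textit{Statist. Probab. Lett.} 52, 255--264.

Shao, J. (1992). Bootstrap variance estimators with truncation. \textit{Statist. Probab. Lett.} 15, 95--101.

Soltane, L., Meraghni, D. and Necir, A. (2015). Estimating the mean of a heavy-tailed distribution under random censoring. arXiv:1507.03178.

Stute, W. (1995). The central limit theorem under random censorship. \textit{Ann. Statist.} 23, 422--439.
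\par}

\end{document}
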